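\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\reg}{\mathrm{reg}}
\allowdisplaybreaks

\title{A short analysis of adaptive smoothing\\
in two-point zeroth-order acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic convex minimization from pairs of function values.
Dorn et al.\ (2026) gave an accelerated method that selects its steps,
batches and smoothing radii from observations and attains the smooth and
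nonsmooth rates in one run. We give a shorter proof of their main theorem,
for the same method and under the same assumptions, including corrupted
values and both batch rules. The proof treats the radius as one more
coordinate of the iterate, so changes of the smoothed objective need no
separate analysis. It also improves the bound. With exact values, $N$
steps and $T$ pairs, the expected error is
\[
 O\biggl(\frac{h_0D^2}{N^2}+\frac{\sqrt d\,M_2D}{\sqrt T}
 +\min\biggl\{\frac{LD^2}{N^2},
 \frac{d^{1/4}MD}{N}+\frac{\sqrt d\,MD^2}{\gmax N^2}\biggr\}
 +\ell\,\frac{d^{1/4}M_2D}{\sqrt{NT}}\biggr).
\]
Here $d$ is the dimension, $D$ the diameter bound, $1/h_0$ the first step
size and $\gmax$ the permitted query distance from the feasible set. The
constants $M,L,M_2$ measure Lipschitz continuity, smoothness and second
moments. The adaptation logarithm $\ell$ enters only the last term. For
corrupted values, two terms of the original bound are removed.
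\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}
 \min_{x\in Q}f(x),\qquad f(x)=\E_\xi F(x,\xi),
\end{equation}
with $f$ convex and $Q\subset\R^d$ convex and compact, when each sample
$F(\cdot,\xi)$ reveals only two of its values. A difference of these values
estimates the gradient of the average $f_\gamma$ of $f$ over a ball of
radius $\gamma$ \citep{Flaxman2005,Shamir2017}. This average is smooth
\citep{Yousefian2012,Duchi2012}, so accelerated methods
\citep{Lan2012,GasnikovNesterov2018} apply to it. \citet{Gasnikov2022}
analyze this combination when the problem constants are known.

\citet{Dorn2026} dispense with the regularity and variance constants. They
use the step-size rule of \citet{Rodomanov2024}, shrink the radius when a
forward difference is large, and restore it when the step coefficient has
doubled. Their main result, Theorem~5.1, gives both the smooth order
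$N^{-2}$ and the nonsmooth order $d^{1/4}N^{-1}$. We know of no other proof
of it.

The main obstacle is that the radius can increase. Along nonincreasing
radii, as in \citet{Duchi2012}, the smoothed objectives decrease pointwise
and the accelerated potential telescopes. An increase raises the objective
at the current iterate. \citet{Dorn2026} collect these increases in a drift
sum, which they bound through Bregman divergences in each regularity case.
This raises a question: \emph{Can a single convexity inequality account for
both the smoothing bias and every change of radius?}

\paragraph{Results and contributions.}
It can. The function $(x,\gamma)\mapsto f_\gamma(x)$ is convex.
\citet{Dorn2026} evaluate its tangent plane at $(x^\star,0)$. We also
evaluate that plane at the previous iterate \emph{with its previous
radius}. The values $f_{\gamma_t}(x_t)$ then telescope for any sequence of
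radii.
\begin{enumerate}
 \item \textbf{A potential without drift.}
 The whole cost of smoothing is one scalar term per iteration
 (Lemma~\ref{lem:potential}). The radius rule controls this term directly
 (Lemma~\ref{lem:radius}).
 \item \textbf{One growth estimate.}
 A single linear recursion bounds the step coefficient in both regularity
 cases (Lemma~\ref{lem:growth}). These three lemmas hold for every
 realization, and expectations are taken only at the end.
 \item \textbf{A stronger bound.}
 In Theorem~\ref{thm:main} the logarithm multiplies only a lower-order
 sampling term, and two terms of the original bound are absent.
 Corollary~\ref{cor:original} recovers the original statement with its own
 logarithmic factors.
\end{enumerate}
Table~\ref{tab:comparison} compares the two proofs.

Several ingredients come from earlier work. Besides the method and the
joint convexity, we take from \citet{Dorn2026} the lower bound on the
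radius, the geometric sum of thresholds, the distinction between small and
large step coefficients, and the moment estimates. The telescoping of the
step coefficient is due to \citet{Rodomanov2024}. All of these are proved
below. For Nesterov's smoothing with a decreasing schedule,
\citet{TranDinh2017} already uses convexity in the smoothing parameter
inside an accelerated potential. \citet{Iwakiri2022} optimize jointly over
the point and a Gaussian smoothing parameter in nonconvex problems.

\begin{table}[t]
\caption{The two proofs. Numbers in the middle column refer to
\citet{Dorn2026}.}
\label{tab:comparison}
\centering\small
\begin{tabular}{@{}p{0.17\textwidth}p{0.43\textwidth}p{0.33\textwidth}@{}}
\toprule
Step & Original proof & This proof\\
\midrule
Tangent plane
& Lipschitz extension, polar integration and joint differentiability
  (Lemmas B.1, K.1)
& Average of the gradient inequality (Lemma~\ref{lem:plane})\\[3pt]
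Changing radius
& Local charges, a drift sum, and a Bregman remainder for each regularity
  case (Theorem K.4, Lemmas M.4, M.5)
& One term, with no drift sum or remainder
  (Lemmas~\ref{lem:potential}, \ref{lem:radius})\\[3pt]
Step coefficient
& Two recursions for squared positive parts (Lemmas C.2, M.5)
& One linear recursion (Lemma~\ref{lem:growth})\\[3pt]
Logarithm
& On regularity, floor, corruption and sampling terms
& On $d^{1/4}M_2D/\sqrt{NT}$ only\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:setting} lists the assumptions and Section~\ref{sec:method}
recalls the method. Section~\ref{sec:result} explains the main inequality
and states the guarantees. Appendices~\ref{app:smoothing}--\ref{app:main}
contain the proofs.

\section{Setting and oracle assumptions}
\label{sec:setting}

Norms are Euclidean. Let $U$ be uniform on the unit ball and $e$ uniform on
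the unit sphere, both independent of $\xi$. Write $[e]_1$ for the first
coordinate of $e$, and set $c_d=d\,\E|[e]_1|$ and $\nu_d=d/(d+2)$.

\begin{assumption}[Domain and objective]\label{ass:geometry}
The feasible set $Q$ is nonempty, convex and compact, with diameter at most
a known $D>0$, and the projection $\Pi_Q$ is available. The evaluation
domain consists of the points within distance $\gmax>0$ of $Q$. On it, $f$
is convex and $M$-Lipschitz.
\end{assumption}

Fix a minimizer $x^\star$ of $f$ on $Q$. Let $L$ be a Lipschitz constant of
$\nabla f$ on the evaluation domain. If there is none, every product
containing $L$ is read as $+\infty$.

One oracle call, or \emph{pair}, draws a fresh $\xi$ and returns
$\widetilde F(z,\xi)=F(z,\xi)+\delta(z)$ at two chosen points. The
corruption $\delta$ is a fixed measurable function with $|\delta|\le\Delta$,
and $\Delta\ge0$ is known. Put $f_\gamma(z)=\E f(z+\gamma U)$. Then
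$f_0=f$, and $f_\gamma\ge f$ by Jensen's inequality. For $z\in Q$ and
$0<\gamma\le\gmax/2$, one pair yields either of the estimates
\begin{align*}
 G_\gamma(z)&=\frac d{2\gamma}
 \bigl[\widetilde F(z+\gamma e,\xi)-\widetilde F(z-\gamma e,\xi)\bigr]e,\\
 \widehat q_\gamma(z)&=\widetilde F(z+2\gamma U,\xi)
 -\widetilde F(z+\gamma U,\xi).
\end{align*}
A superscript $0$ denotes the same quantity with $F$ in place of
$\widetilde F$.

\begin{assumption}[Moments]\label{ass:moments}
Condition on the history before a batch, which determines its center $z$,
radius $\gamma$ and size. The estimates in the batch are then independent,
and
\begin{align*}
 \E G^0_\gamma(z)&=\nabla f_\gamma(z),&
 \E\norm{G^0_\gamma(z)-\nabla f_\gamma(z)}^2&\le\sigma_0^2,\\
 \E\widehat q^{\,0}_\gamma(z)&=f_{2\gamma}(z)-f_\gamma(z),&
 \E\widehat q^{\,0}_\gamma(z)^2&\le\nu_dM_2^2\gamma^2.
\end{align*}
\end{assumption}

These are the hypotheses of \citet[Theorem~5.1]{Dorn2026}, who also assume
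$\sigma_0^2\le CdM_2^2$. We use that condition only in
Corollary~\ref{cor:original}.

\section{The method and its batches}
\label{sec:method}

Fix $x^0\in Q$, an initial coefficient $h_0>0$, a radius floor
$g\in[0,\gmax/2]$, and integer budgets $N\ge1$ and $T$. Put
\[
 A_t=\frac{t(t+1)}2,\qquad
 \Gamma=\max\Bigl\{g,\min\Bigl\{\frac\gmax2,\frac{d^{1/4}D}N\Bigr\}\Bigr\},
 \qquad B^{\rm rad}=\Bigl\lfloor\frac T{8N}\Bigr\rfloor .
\]
Start from $x_0=v_0=x^0$, $H_0=h_0$ and $\gamma_0=\Gamma$. Perform the
following steps for $t=1,\dots,N$, and return $x_N$.
\begin{enumerate}
\item If $t=1$ or $H_{t-1}\ge2K_{t-1}$, iteration $t$ \emph{opens an epoch}:
set $K_t=H_{t-1}$ and $\bar\gamma_t=\Gamma$. Otherwise set $K_t=K_{t-1}$
and $\bar\gamma_t=\gamma_{t-1}$. The threshold is $\tau_t=K_tD^2/N^2$.
\item Set $y_t=(A_{t-1}x_{t-1}+tv_{t-1})/A_t$. Let $\widehat q_t$ be the
mean of $B^{\rm rad}$ estimates $\widehat q_{\bar\gamma_t}(y_t)$. With
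$\tau_t/0=+\infty$, set
\begin{equation}
 \widehat s_t=\frac{[\widehat q_t-2\Delta]_+}{\bar\gamma_t},\qquad
 \gamma_t=\max\bigl\{g,\min\{\bar\gamma_t,\tau_t/\widehat s_t\}\bigr\}.
 \label{eq:rule}
\end{equation}
\item Let $g_t^y$ be the mean of $B_t^y$ estimates $G_{\gamma_t}(y_t)$. Set
\[
 v_t=\Pi_Q(v_{t-1}-tg_t^y/H_{t-1}),\qquad x_t=(A_{t-1}x_{t-1}+tv_t)/A_t.
\]
\item Let $g_t^x$ be the mean of $B_t^x$ estimates $G_{\gamma_t}(x_t)$. With
$w_t=v_t-v_{t-1}$ and $r_t=\norm{w_t}$, set
\begin{equation}
 b_t=t\ip{g_t^x-g_t^y}{w_t},\qquad
 H_t=H_{t-1}+\frac{[b_t-H_{t-1}r_t^2/2]_+}{D^2+r_t^2/2}.
 \label{eq:H}
\end{equation}
\end{enumerate}
This is Algorithm~2 of \citet{Dorn2026} with the initialization
$h_{\rm init}=h_{\rm ref}=h_0$ of their theorem. By construction,
$x_t,y_t,v_t\in Q$, the sequence $H_t$ is nondecreasing, $\gamma_t>0$, and
\begin{equation}
 A_t(x_t-y_t)=tw_t,\qquad K_t\le H_{t-1}<2K_t,\qquad
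 g\le\gamma_t\le\bar\gamma_t\le\Gamma\le\gmax/2 .
 \label{eq:basic}
\end{equation}

There are two batch rules. \emph{Fixed batches} require $T\ge8N$ and use
$k=1$ and $\mathsf U=T-NB^{\rm rad}$. \emph{Adaptive batches} require
$T\ge16N$ and use $k=2$ and $\mathsf U=T-NB^{\rm rad}-4N$. Under either
rule, $B_t^y$ and $B_t^x$ each equal
\[
 B_t^0=1+\Bigl\lfloor\frac{(\mathsf U-2N)t}{2kA_N}\Bigr\rfloor
\]
plus a share of the surplus $\mathsf U-2\sum_tB_t^0$. The fixed rule gives
the whole surplus to $B_N^y$. The adaptive rule has a parameter
$\lambda_0>0$. At the $j$th center in the order $y_1,x_1,y_2,\dots$, it
first draws two extra gradient estimates $G^1,G^2$ and sets
$\lambda_j=t\norm{G^1-G^2}/\sqrt2$. For $t<N$ the share is
$\lfloor m\min\{1/2,\lambda_j/(\lambda_0+\dots+\lambda_j)\}\rfloor$, where
$m$ is the unspent surplus. Whatever remains goes to $B_N^y$.

\section{The radius as an additional coordinate}
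\label{sec:result}

Define the radial slope $s_\gamma(y)=\E\ip{\nabla f(y+\gamma U)}U$.
Averaging the gradient inequality for $f$ gives
\begin{equation}
 f_{\gamma'}(z)\ge f_\gamma(y)+\ip{\nabla f_\gamma(y)}{z-y}
 +(\gamma'-\gamma)s_\gamma(y);
 \label{eq:plane}
\end{equation}
see Lemma~\ref{lem:plane}. Take $(y,\gamma)=(y_t,\gamma_t)$. Apply
\eqref{eq:plane} to $(x_{t-1},\gamma_{t-1})$ with weight $A_{t-1}$ and to
$(x^\star,0)$ with weight $t$. The usual accelerated estimate then holds
with one extra term,
\begin{equation}
 P_t=(A_t\gamma_t-A_{t-1}\gamma_{t-1})s_t,\qquad s_t=s_{\gamma_t}(y_t).
 \label{eq:P}
\end{equation}
Up to estimation error and the floor $g$, rule \eqref{eq:rule} keeps
$\gamma_ts_t$ below $\tau_t$. An epoch therefore costs at most $A_N$ times
its threshold. The thresholds grow geometrically, so the total is of order
$D^2H_N$, a term that the potential already contains.

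\subsection{Error guarantees}

For the smooth and nonsmooth cases, write
\[
 \mathcal D_{\rm s}=L\Bigl(\frac{D^2}{N^2}+g^2\Bigr),\qquad
 \mathcal D_{\rm ns}=\frac{d^{1/4}MD}N+\frac{\sqrt d\,MD^2}{\gmax N^2}+Mg .
\]

\begin{theorem}[Adaptive smoothing bound]\label{thm:main}
Let Assumptions~\ref{ass:geometry} and~\ref{ass:moments} hold. If
$\Delta>0$, take $\rho>0$ and $g=c_d\Delta D/\rho\le\gmax/2$. If
$\Delta=0$, take $g=\rho=0$. Define
\[
 \mathcal R=\frac{h_0D^2}{N^2}+\frac{(\sigma_0+d^{1/4}M_2)D}{\sqrt T}
 +\rho\Bigl(1+\sqrt{\frac dT}\Bigr)
 +\min\{\mathcal D_{\rm s},\mathcal D_{\rm ns}\}.
\]
With either batch rule,
\begin{equation}
 \E[f(x_N)-f(x^\star)]\le93\,\mathcal R
 +4\ell\,\frac{d^{1/4}M_2D}{\sqrt{NT}},\qquad
 \ell:=\log_2\frac{\E H_N}{h_0}\le\log_2\frac{14N^2\mathcal R}{h_0D^2}.
 \label{eq:main}
\end{equation}
A run costs exactly $T$ pairs, hence $2T$ values, and $N$ projections. It
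takes $3N$ sequential sampling rounds under the fixed rule and $5N$ under
the adaptive rule. See Appendix~\ref{app:proof-main} for the proof.
\end{theorem}

The original theorem is stated with two explicit logarithms
$\ell^\Delta_{\rm s}$ and $\ell^\Delta_{\rm ns}$. Their definitions are
recalled in Appendix~\ref{app:proof-original}.

\begin{corollary}[Theorem 5.1 of Dorn et al.]\label{cor:original}
Suppose in addition that $\sigma_0^2\le CdM_2^2$. For $\reg=\mathrm{ns}$,
and also for $\reg=\mathrm s$ when $L<\infty$, the expected error is at
most
\[
 105(1+\sqrt C)(1+\ell^\Delta_{\reg})
 \biggl[\frac{h_0D^2}{N^2}+\frac{\sqrt d\,M_2D}{\sqrt T}
 +M_2g\sqrt{\frac NT}+\rho\Bigl(1+\sqrt{\frac dT}\Bigr)
 +\Delta+\mathcal D_{\reg}\biggr].
\]
See Appendix~\ref{app:proof-original} for the proof.
\end{corollary}

\subsection{Interpreting the bound}

The terms $M_2g\sqrt{N/T}$ and $\Delta$ of Corollary~\ref{cor:original} do
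not occur in \eqref{eq:main}. Errors in the forward difference enter the
bound on $P_t$ only when $\gamma_t>g$. This forces $g<d^{1/4}D/N$, and the
other terms then dominate these two.

The logarithm matters only for exponentially small $h_0$. If
$h_0D^2/N^2\ge2^{-\sqrt N}\mathcal R$, then $\ell\le4+\sqrt N$, and the
expected error is at most $113\,\mathcal R$. By comparison,
\citet[Corollary~N.3]{Dorn2026} remove their logarithms by tying $h_0$ to a
target accuracy. We do not know whether the last term of \eqref{eq:main}
can be dropped for every $h_0>0$. Their search-radius extension and lower
bounds are separate results, which we do not revisit.

\appendix

\section{Ball smoothing and its tangent plane}
\label{app:smoothing}

We use two facts about the sphere:
\begin{equation}
 \sqrt{d/3}\le c_d\le\sqrt d,\qquad
 \norm{d\,\E[\psi(e)e]}\le c_d\sup|\psi|\quad\text{for scalar }\psi .
 \label{eq:sphere}
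\end{equation}
For the first, $X=|[e]_1|$ has $\E X^2=1/d$ and
$\E X^4=3/[d(d+2)]\le3/d^2$. H\"older's inequality gives
$(\E X^2)^3/\E X^4\le(\E X)^2\le\E X^2$. For the second, take the inner
product with a unit vector.

\begin{lemma}[Smoothing]\label{lem:plane}
Let $y,z\in Q$ and $0<\gamma\le\gmax/2$.
\begin{enumerate}
\item[(a)] On $Q$, the gradient $\nabla f_\gamma$ has norm at most $M$ and
is Lipschitz with constant $\min\{L,\sqrt d\,M/\gamma\}$.
\item[(b)] Inequality \eqref{eq:plane} holds for $0\le\gamma'\le\gmax$.
\item[(c)] We have $0\le s_\gamma(y)\le\min\{M,L\gamma\}$. If
$\gamma\le\gamma'\le\gmax/2$, then
$s_\gamma(y)\le[f_{2\gamma'}(y)-f_{\gamma'}(y)]/\gamma'\le M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ball of radius $\gamma$ about $y$ is interior to the evaluation
domain, where $f$ is Lipschitz and almost everywhere differentiable.
Dominated convergence and the divergence theorem give the standard formulas
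\[
 \nabla f_\gamma(y)=\E\nabla f(y+\gamma U)
 =\frac d\gamma\,\E[f(y+\gamma e)e].
\]
The first yields the constants $M$ and $L$. The second, with
\eqref{eq:sphere}, yields $\sqrt d\,M/\gamma$.

(b) Take expectations in
$f(z+\gamma'U)\ge f(y+\gamma U)
+\ip{\nabla f(y+\gamma U)}{z-y+(\gamma'-\gamma)U}$.

(c) Clearly $s_\gamma(y)\le M$. If $L<\infty$, then $\E U=0$ gives
$s_\gamma(y)=\E\ip{\nabla f(y+\gamma U)-\nabla f(y)}U\le L\gamma$. The
function $r\mapsto f_r(y)$ is convex and $M$-Lipschitz on $[0,\gmax]$ and
is smallest at $r=0$. By (b), $s_\gamma(y)$ is a subgradient of it at
$r=\gamma$. Hence $s_\gamma(y)$ is nonnegative and is at most the slope of
any chord to the right of $\gamma$.
\end{proof}

\section{Three pathwise inequalities}
\label{app:pathwise}

Fix a realization of the run, with $g$ and $\rho$ as in
Theorem~\ref{thm:main}. Sums and maxima over $t$ range from $1$ to $N$.
Write $p_t^y=\nabla f_{\gamma_t}(y_t)$ and
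$p_t^x=\nabla f_{\gamma_t}(x_t)$. The gradient errors
$\epsilon_t^y=g_t^y-p_t^y$ and $\epsilon_t^x=g_t^x-p_t^x$ enter through
\[
 Z_t=t\ip{\epsilon_t^y}{x^\star-v_{t-1}}-t\ip{\epsilon_t^x}{w_t},\qquad
 \mathcal E=\sum_tt^2\norm{\epsilon_t^x-\epsilon_t^y}^2 .
\]
With $q_t=f_{2\bar\gamma_t}(y_t)-f_{\bar\gamma_t}(y_t)$, the errors of the
forward differences enter through
\[
 n_t=|\widehat q_t^{\,0}-q_t|/\bar\gamma_t,\qquad S=M+\max_tn_t .
\]

\subsection{The potential}

\begin{lemma}[Potential for arbitrary radii]\label{lem:potential}
With $P_t$ from \eqref{eq:P},
\[
 A_N[f(x_N)-f(x^\star)]\le2D^2H_N+\sum_t(P_t+Z_t).
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:plane} at $(y_t,\gamma_t)$ for the points
$(x_{t-1},\gamma_{t-1})$ and $(x^\star,0)$, with weights $A_{t-1}$ and $t$.
By the definition of $y_t$,
\[
 A_tf_{\gamma_t}(y_t)\le A_{t-1}f_{\gamma_{t-1}}(x_{t-1})+tf(x^\star)
 +t\ip{p_t^y}{v_{t-1}-x^\star}+P_t .
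\]
Convexity and \eqref{eq:basic} give
$A_tf_{\gamma_t}(x_t)\le A_tf_{\gamma_t}(y_t)+t\ip{p_t^x}{w_t}$. Add the two
inequalities, and write each gradient as its estimate minus its error. For
$\Psi_t=A_t[f_{\gamma_t}(x_t)-f(x^\star)]$ this gives
\[
 \Psi_t-\Psi_{t-1}\le t\ip{g_t^y}{v_t-x^\star}+b_t+P_t+Z_t .
\]
Let $R_t=\norm{v_t-x^\star}$. Optimality of the projection, followed by
\eqref{eq:H} and $R_t,r_t\le D$, gives
\begin{align*}
 t\ip{g_t^y}{v_t-x^\star}+b_t
 &\le\tfrac12H_{t-1}(R_{t-1}^2-R_t^2)+b_t-\tfrac12H_{t-1}r_t^2\\
 &\le\tfrac12(H_{t-1}R_{t-1}^2-H_tR_t^2)+2D^2(H_t-H_{t-1}).
\end{align*}
The last line sums to at most $h_0D^2/2+2D^2(H_N-h_0)\le2D^2H_N$. Finally,
$\Psi_0=0$ and $f\le f_{\gamma_N}$.
\end{proof}

\subsection{The radius rule}

Put $\alpha_t=A_t$ if iteration $t$ opens an epoch, and $\alpha_t=t$
otherwise. Over an epoch ending at iteration $t'$, these weights sum to
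$A_{t'}\le A_N$. The value $K_t$ starts at $h_0$, is constant within an
epoch, at least doubles between epochs, and never exceeds $H_N$. If $J$ is
the number of epochs, it follows that
\begin{equation}
 \sum_t\alpha_t\le JA_N,\qquad
 \sum_t\alpha_t\tau_t\le\frac{2A_ND^2H_N}{N^2},\qquad
 J\le\min\Bigl\{N,\,1+\log_2\frac{H_N}{h_0}\Bigr\}.
 \label{eq:epochs}
\end{equation}

\begin{lemma}[Size and cost of the radii]\label{lem:radius}
For every $t$ we have $1/\gamma_t\le\max\{1/\Gamma,S/\tau_t\}$. Moreover,
\[
 \frac1{A_N}\sum_tP_t\le\frac{2D^2H_N}{N^2}+\min\{Mg,Lg^2\}+7\rho
 +\frac{d^{1/4}D}{NA_N}\sum_t\alpha_tn_t .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:plane}(c) gives $0\le s_t\le q_t/\bar\gamma_t\le M$. Since
$|\widehat q_t-\widehat q_t^{\,0}|\le2\Delta$,
\begin{equation}
 s_t-n_t-4\Delta/\bar\gamma_t\le\widehat s_t\le S .
 \label{eq:slope}
\end{equation}
Thus $1/\gamma_t\le\max\{1/\bar\gamma_t,S/\tau_t\}$. Induction within each
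epoch proves the first claim.

If $\gamma_t=g$, then $\gamma_{t-1}\ge\gamma_t$, so
$P_t\le tgs_t\le t\min\{Mg,Lg^2\}$.

Suppose that $\gamma_t>g$. Then $\gamma_t\widehat s_t\le\tau_t$. Also
$g<\Gamma$, so $\Gamma\le d^{1/4}D/N$, and \eqref{eq:sphere} gives
$4\Delta=4\rho g/(c_dD)\le7\rho/N$. The radius can increase only when an
epoch opens, so $A_t\gamma_t-A_{t-1}\gamma_{t-1}\le\alpha_t\gamma_t$. By
\eqref{eq:slope},
\[
 P_t\le\alpha_t\gamma_ts_t
 \le\alpha_t\Bigl(\tau_t+\frac{d^{1/4}D}Nn_t+\frac{7\rho}N\Bigr).
\]
The bounds in both cases are nonnegative. Add them, sum over $t$, and use
\eqref{eq:epochs}, with $J\le N$ for the term containing $\rho$.
\end{proof}

\subsection{The step coefficient}

\begin{lemma}[Coefficient growth]\label{lem:growth}
We have $H_N\le h_0+\Lambda+\sqrt{2\mathcal E}/D$, where
\[
 \Lambda=\min\Bigl\{4L,\ \frac{4\sqrt d\,M}\Gamma
 +\frac{4d^{1/4}N\sqrt{MS}}D\Bigr\}.
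\]
\end{lemma}

\begin{proof}
Let $L_t=\min\{L,\sqrt d\,M/\gamma_t\}$ and $m_t=t\ip{p_t^x-p_t^y}{w_t}$.
Since $\norm{x_t-y_t}\le2r_t/t$, Lemma~\ref{lem:plane}(a) gives
$m_t\le2L_tr_t^2$ and $m_t\le2NMD$. We claim that
\begin{equation}
 D^2H_{t-1}+m_t\le D^2\max\{H_{t-1},\Lambda\}+\Lambda r_t^2/2 .
 \label{eq:claim}
\end{equation}
This is immediate if $4L_t\le\Lambda$. Otherwise $\Lambda$ equals the
second entry of its minimum, and $\gamma_t<\Gamma$.
Lemma~\ref{lem:radius} and $H_{t-1}<2K_t$ then give
\[
 \Lambda<4L_t\le\frac{4\sqrt d\,MS}{\tau_t}
 \le\frac{8\sqrt d\,MSN^2}{D^2H_{t-1}}\le\frac{\Lambda^2}{2H_{t-1}},
\]
so $H_{t-1}<\Lambda/2$. Also $m_t\le2NMD\le D^2\Lambda/2$, because
$S\ge M$. This proves \eqref{eq:claim}.

For any $\kappa>0$, Young's inequality gives
$b_t\le m_t+\kappa r_t^2/2+t^2\norm{\epsilon_t^x-\epsilon_t^y}^2/(2\kappa)$.
By \eqref{eq:H} and \eqref{eq:claim},
\[
 H_t=\max\Bigl\{H_{t-1},\frac{D^2H_{t-1}+b_t}{D^2+r_t^2/2}\Bigr\}
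 \le\max\{H_{t-1},\Lambda+\kappa\}
 +\frac{t^2\norm{\epsilon_t^x-\epsilon_t^y}^2}{2\kappa D^2}.
\]
Hence $H_N\le h_0+\Lambda+\kappa+\mathcal E/(2\kappa D^2)$. Take the
infimum over $\kappa$.
\end{proof}

\section{Proofs of the guarantees}
\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:proof-main}

\emph{Sample counts.}
Both batch rules have $T/(16N)\le B^{\rm rad}\le T/(8N)$ and
$\mathsf U-2N\ge T/2$. Since
$2\sum_tB_t^0\le2N+(\mathsf U-2N)/k\le\mathsf U$, the surplus is
nonnegative. No share exceeds the unspent surplus, and $B_N^y$ receives the
rest. The gradient batches therefore use exactly $\mathsf U$ pairs. The
forward differences use $NB^{\rm rad}$ pairs, and the adaptive rule uses
$4N$ more. The total is $T$. Each iteration has one projection and three
sampling rounds, and the adaptive rule adds two rounds. Finally,
\begin{equation}
 B_t^y,B_t^x\ge B_t^0\ge\frac{Tt}{8A_N}.
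 \label{eq:batch}
\end{equation}

\emph{Forward differences.}
Put $\omega=M_2\sqrt{\nu_dN/B^{\rm rad}}\le4M_2N/\sqrt T$. Given the history
before iteration $t$, the weight $\alpha_t$ is determined and $n_t^2$ has
mean at most $\omega^2/N$. Use $\max_tn_t^2\le\sum_tn_t^2$ for the first
bound below, and \eqref{eq:epochs} with Jensen's inequality for the second:
\begin{equation}
 (\E S^2)^{1/2}\le M+\omega,\qquad
 \frac1{A_N}\E\sum_t\alpha_tn_t\le\frac\omega{\sqrt N}\,\E J
 \le4M_2\sqrt{\frac NT}\,(1+\ell).
 \label{eq:scalar}
\end{equation}
Since $\gamma_t\ge g$ and $\tau_t\ge h_0D^2/N^2$, Lemma~\ref{lem:radius}
gives, with $1/0=+\infty$,
\begin{equation}
 (\E\gamma_t^{-2})^{1/2}\le\zeta:=
 \min\Bigl\{\frac1g,\ \frac1\Gamma+\frac{(M+\omega)N^2}{h_0D^2}\Bigr\}
 <\infty .
 \label{eq:zeta}
\end{equation}

\emph{Gradient estimates.}
Corruption adds to $G^0_\gamma$ a vector $d\,\psi(e)e$ with
$|\psi|\le\Delta/\gamma$. By \eqref{eq:sphere} and Minkowski's inequality,
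one estimate has conditional bias of norm at most $c_d\Delta/\gamma$ and
conditional variance at most $(\sigma_0+d\Delta/\gamma)^2$. Set
$\beta=c_d\Delta\zeta$ and $\bar\sigma=\sigma_0+d\Delta\zeta$. The choice of
$g$ and \eqref{eq:sphere} give
\begin{equation}
 D\beta\le\rho,\qquad D\bar\sigma\le D\sigma_0+\sqrt{3d}\,\rho .
 \label{eq:beta}
\end{equation}
The vector $x^\star-v_{t-1}$ is known before the gradient batch at $y_t$,
and $w_t$ is known before the one at $x_t$. Both have norm at most $D$, so
$\E Z_t\le2tD\beta\le2t\rho$. By \eqref{eq:batch} and \eqref{eq:zeta},
$\E\norm{\epsilon_t^y}^2$ and $\E\norm{\epsilon_t^x}^2$ are at most
$\beta^2+8A_N\bar\sigma^2/(Tt)$. Hence
$\E\mathcal E\le4\beta^2\sum_tt^2+32A_N^2\bar\sigma^2/T$.

\emph{The coefficient.}
Lemma~\ref{lem:growth} and Jensen's inequality now give
\begin{equation}
\begin{split}
 \E H_N\le h_0&+\min\Bigl\{4L,\ \frac{4\sqrt d\,M}\Gamma
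 +\frac{4d^{1/4}N\sqrt{M(M+\omega)}}D\Bigr\}\\
 &+\frac{8\bar\sigma A_N}{D\sqrt T}
 +\frac{3\beta}D\Bigl(\sum_tt^2\Bigr)^{1/2}.
\end{split}
 \label{eq:EH}
\end{equation}
Substitute \eqref{eq:beta} and the bounds
\[
 \frac1\Gamma\le\frac2\gmax+\frac N{d^{1/4}D},\qquad
 \sqrt{M(M+\omega)}\le M+\frac\omega2,\qquad
 \Bigl(\sum_tt^2\Bigr)^{1/2}\le A_N\le N^2 .
\]
The result is
\[
 \frac{D^2\E H_N}{N^2}\le\frac{h_0D^2}{N^2}
 +8\min\{\mathcal D_{\rm s},\mathcal D_{\rm ns}\}
 +\frac{8(\sigma_0+d^{1/4}M_2)D}{\sqrt T}
 +\rho\Bigl(3+14\sqrt{\frac dT}\Bigr)\le14\,\mathcal R .
\]
This proves the bound on $\ell$.

\emph{Conclusion.}
Combine Lemmas~\ref{lem:potential} and~\ref{lem:radius} and take
expectations. Using $A_N\ge N^2/2$, \eqref{eq:scalar} and
$\E Z_t\le2t\rho$, we obtain
\[
 \E[f(x_N)-f(x^\star)]\le\frac{6D^2\E H_N}{N^2}+\min\{Mg,Lg^2\}+9\rho
 +4(1+\ell)\frac{d^{1/4}M_2D}{\sqrt{NT}} .
\]
The first term is at most $84\,\mathcal R$. The remaining terms, apart from
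the multiple of $\ell$, total at most $9\,\mathcal R$. \qed

\subsection{Proof of Corollary~\ref{cor:original}}
\label{app:proof-original}

It remains to compare $\ell$ with the logarithms of \citet{Dorn2026}. Let
$M'=dM/(d+1)$. Define $\zeta'$ by \eqref{eq:zeta} with $M'$ in place of $M$,
and put $\beta'=c_d\Delta\zeta'$ and $\bar\sigma'=\sigma_0+d\Delta\zeta'$.
Their logarithms are
$\ell^\Delta_{\reg}=\log_2(1+\mathcal H^\Delta_{\reg}/h_0)$, where
\begin{gather*}
 \mathcal H^\Delta_{\rm s}=4L+\mathcal V,\qquad
 \mathcal H^\Delta_{\rm ns}=\frac{4c_dM}\Gamma
 +\frac{2N\sqrt{2c_dM(M'+\omega)}}D+\frac{2MN}D+\mathcal V,\\
 \mathcal V=\frac{c_{\rm vec}\bar\sigma'A_N}{D\sqrt T}
 +\frac{2\beta'}D\Bigl(\sum_tt^2\Bigr)^{1/2}.
\end{gather*}
Here $c_{\rm vec}=8/\sqrt7$ for fixed batches and $c_{\rm vec}=4\sqrt2$ for
adaptive batches.

Since $M\le2M'$, we have $\beta\le2\beta'$ and $\bar\sigma\le2\bar\sigma'$.
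Also $c_{\rm vec}\ge3$ and $\sqrt d\le\sqrt3\,c_d$. Comparing
\eqref{eq:EH} term by term gives
$\E H_N\le h_0+6\mathcal H^\Delta_{\reg}$, so
$\ell\le3+\ell^\Delta_{\reg}$. By \eqref{eq:main}, the expected error is at
most $(93+4\ell)\mathcal R\le105(1+\ell^\Delta_{\reg})\mathcal R$. Finally,
$\sigma_0+d^{1/4}M_2\le(1+\sqrt C)\sqrt d\,M_2$, so $\mathcal R$ is at most
$1+\sqrt C$ times the bracket in the corollary. \qed

\end{document}
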